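# Strong Karush–Kuhn–Tucker conditions for multiobjective semi-infinite programming under regularity at neighboring points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong Karush–Kuhn–Tucker (KKT) conditions for multiobjective semi-infinite programming are usually derived from a regularity condition at the solution and the closedness of certain sums of cones. We ask whether this closedness is still needed when the regularity condition also holds at neighboring points. For convex problems, and for a class of nondegenerate pseudoconvex problems, it is not, provided that the constraint system and each objective separately have a property called sectional closedness. Linear matrix inequalities have this property even without a Slater point, and so do differentiable convex, strictly convex and maximum eigenvalue objectives. For convex constraints satisfying Abadie's qualification near the solution, sectional closedness is also necessary for the resulting rule. Without convexity, and under mild assumptions on the tangentially convex data, Guignard's condition for an efficient level set yields strong KKT conditions outside a σ-porous subset of that set. Examples show the role of the assumptions.

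**Mathematics Subject Classification.** 90C29, 90C34, 90C46, 49J52.

**Keywords and phrases:** Multiobjective semi-infinite programming, efficient solution, strong KKT conditions, tangential subdifferential, nice cone, porosity.

## 1. Introduction

In multiobjective semi-infinite programming (MSIP), finitely many objectives are minimized subject to an arbitrary family of inequalities. A KKT condition is called strong when every objective has a positive multiplier. Maeda [11] obtained such conditions for smooth problems with finitely many constraints under generalized Abadie and Guignard regularity conditions. These were extended to directionally differentiable problems in [4], to Lipschitz MSIP in [8] and to convex MSIP in [5]. Weakest constraint qualifications for smooth multiobjective problems were studied in [6, 19].

The tangential subdifferential [12, 15] was used for strong KKT conditions in MSIP by Tung [20]. His Proposition 3.10 assumes the generalized Abadie condition at an efficient solution, together with one of two further hypotheses. The first, (C1), has a counterpart in [5]; for differentiable objectives with nonzero gradients it says that these gradients span the whole space. The second, (C2), asks that certain sums of cones, which mix all the objectives and constraints, be closed. Examples 3.12 and 3.15 of [20] show that closedness cannot simply be deleted. In both examples, however, the regularity condition holds at the origin and fails at the efficient solutions $(0,s)$, $s>0$. This raises the following question.

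*Is closedness still needed if the regularity condition holds at the neighboring points as well?*

The closest earlier work concerns single convex systems. W. Li [10] related Abadie's qualification at all feasible points of a finite differentiable convex system to metric regularity. For general convex sets, the tangent cone intersection formula at all points does not imply the normal cone sum formula [1]. Pataki [13] showed that for nice cones (see also [14, 18]) the closedness of a linear image of the dual cone can be tested at one relative interior point, and we borrow this idea. It does not settle the question, because Maeda's conditions restrict only the directions in which no objective increases. They need not give Abadie's qualification for any of the convex systems involved.

To our knowledge the question has not been considered, and we give three answers.

- For convex problems, and for the pseudoconvex problems of Definition 3.3, regularity near an efficient solution gives strong KKT conditions if the constraint system and each objective are sectionally closed (Proposition 3.8). This property is checked on each of them separately and is automatic for the usual classes (Proposition 4.1). The proof uses the Klee–Berge intersection theorem.
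- For convex constraints satisfying Abadie's qualification near the point, sectional closedness is the weakest assumption under which this rule holds for all sectionally closed convex objectives (Proposition 4.5).
- Without convexity the rule fails (Example 3.9). A stronger condition of Guignard type still gives strong KKT conditions, with no closedness assumption, outside a σ-porous subset of each efficient level set. This holds for measurable tangentially convex data of which all but countably many are Hadamard directionally differentiable (Proposition 3.12).

Section 2 collects the preliminaries. Section 3 establishes the strong KKT conditions, and Section 4 examines sectional closedness.

## 2. Preliminaries

The space $\mathbb R^n$ has the Euclidean norm $|\cdot|$, closed unit ball $\mathbb B$ and standard basis $(e_k)$. For $S\subset\mathbb R^n$, we write $\operatorname{cone}S$ for the convex cone generated by $S$ and the origin, $S^-$ for the negative polar cone and $S^\perp$ for the orthogonal complement. The contingent cone of $S$ at $x\in S$ is
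$$T(S,x)=\{d\mid \exists\,\tau_k\downarrow0,\ d_k\to d \text{ with } x+\tau_kd_k\in S\}.$$
For convex $S$, put $N(S,x)=T(S,x)^-$ and $L(S)=\operatorname{span}(S-S)$. In this case $T(S,x)=\operatorname{cl}\operatorname{cone}(S-x)$, and each $d\in T(S,x)$ satisfies $\operatorname{dist}(x+\tau d,S)=o(\tau)$ as $\tau\downarrow 0$. If $x\in\operatorname{ri}S$, then $T(S,x)=L(S)$.

**Definition 2.1** ([12, 15, 20])**.** Let $\phi:\mathbb R^n\to\mathbb R$.

(i) $\phi$ is *tangentially convex* at $x$ if $\phi'(x,d)=\lim_{\tau\downarrow0}(\phi(x+\tau d)-\phi(x))/\tau$ exists, is finite and is convex in $d$. Then $\phi'(x,\cdot)$ is the support function of a nonempty compact convex set $\partial^T\phi(x)$, the *tangential subdifferential*.

(ii) $\phi$ is *Hadamard directionally differentiable* at $x$ if these limits persist when $d$ is replaced by $d'\to d$.

(iii) $\phi$ is *Dini-pseudoconvex* if $\phi(z)<\phi(x)$ always implies $\phi'(x,z-x)<0$.

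**Remark 2.2.** (i) If $\phi$ is tangentially convex at $x$ and $\phi\le\phi(x)$ on a convex set $S\ni x$, then $\partial^T\phi(x)\subset N(S,x)$.

(ii) A Dini-pseudoconvex function that is tangentially convex everywhere has convex sublevel sets. Otherwise its derivative at some point would be negative in two opposite directions.

**Lemma 2.3** ([7, 17])**.**

(i) *A convex set whose closure is a linear subspace equals that subspace.*

(ii) *If an affine set $A$ meets the relative interior of a convex set $F$, then $N(F\cap A,x)=N(F,x)+L(A)^\perp$ for $x\in F\cap A$.*

(iii) *For a compact family of affine functions, the subdifferential of their maximum is the convex hull of the gradients of the maximizing functions. If the functions are all negative at some point, the normal cones of the set where they are all nonpositive are generated by the active gradients.*

**Lemma 2.4** (Klee [9], Berge [2])**.** *Let $C_1,\dots,C_k$, $k\ge2$, be closed convex subsets of $\mathbb R^n$ whose union is convex. If every $k-1$ of them have a common point, then all of them have a common point.*

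**Definition 2.5.** A set $P\subset Z\subset\mathbb R^n$ is *porous in $Z$* if for each $x\in P$ there are $c>0$ and $z_k\in Z\setminus\{x\}$ with $z_k\to x$ and $\operatorname{dist}(z_k,P)\ge c|z_k-x|$. A countable union of such sets is *σ-porous in $Z$*.

A set porous in $Z$ is nowhere dense in $Z$. Hence σ-porous sets are of the first category in $Z$.

## 3. Strong KKT optimality conditions

Let $I=\{1,\dots,m\}$, let $T$ be an arbitrary index set, and let $f_i,g_t:\mathbb R^n\to\mathbb R$. We consider
$$\text{(P)}\qquad \min f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_t(x)\le0,\ t\in T,$$
with feasible set $\Omega$ and active index sets $T(x)=\{t\mid g_t(x)=0\}$. For $x\in\Omega$ and $J\subset I$, put
$$Q_J(x)=\{z\in\Omega\mid f_j(z)\le f_j(x),\ j\in J\},\qquad Q(x)=Q_I(x),\qquad Q^i(x)=Q_{I\setminus\{i\}}(x).$$
The point $x$ is *efficient* if $f$ is constant on $Q(x)$. It is *weakly efficient* if no feasible point is strictly better in every objective. When the data are tangentially convex at $x$, put
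$$M(x)=\operatorname{cone}\bigcup_{t\in T(x)}\partial^Tg_t(x),\qquad K_J(x)=M(x)+\sum_{j\in J}\operatorname{cone}\partial^Tf_j(x),\qquad C(x)=K_I(x)^-.$$

**Definition 3.1.** The *strong KKT condition* holds at $x\in\Omega$ if
$$0\in\sum_{i\in I}\alpha_i\partial^Tf_i(x)+M(x)\tag{3.1}$$
with all $\alpha_i>0$. The *weak KKT condition* asks only that $\alpha\ge0$ and $\alpha\ne0$. We use the following regularity conditions at $x$:
$$\begin{aligned}
\text{(GARC)}:&\quad C(x)\subset\textstyle\bigcap_{i\in I}T(Q^i(x),x),\\
\text{(GGRC)}:&\quad C(x)\subset\textstyle\bigcap_{i\in I}\operatorname{cl}\operatorname{co}T(Q^i(x),x),\\
\text{(GRC)}:&\quad C(x)\subset\operatorname{cl}\operatorname{co}T(Q(x),x).
\end{aligned}$$

The first two conditions are those of [20], and they coincide when the sets $Q^i(x)$ are convex. The third is Guignard's condition for $Q(x)$, as in [4, 11]. It implies (GGRC).

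Let $J(x)$ be the set of indices $i$ such that (3.1) holds for some $\alpha\ge0$ with $\alpha_i>0$.

**Lemma 3.2.** *Inclusion (3.1) holds for some $\alpha\ge 0$ that is positive exactly on $J(x)$. If $C(x)$ is a linear subspace, then the strong KKT condition holds at $x$.*

*Proof.* The subdifferentials are convex, so the set of $\alpha\ge0$ satisfying (3.1) is closed under addition. This proves the first claim. If $C(x)$ is a subspace, so is $\operatorname{cl}K_I(x)=C(x)^-$, and so is $K_I(x)$ by Lemma 2.3(i). Then $-a\in K_I(x)$ for every $a\in\partial^Tf_i(x)$, which gives $i\in J(x)$ for every $i$. □

### 3.1. Strong KKT optimality conditions for pseudoconvex problems

Fix $\bar x\in\Omega$ and put $X_i=\{z\in\mathbb R^n\mid f_i(z)\le f_i(\bar x)\}$.

**Definition 3.3.** Assumption (H) holds at $\bar x$ if:

(i) each $f_i$ is continuous, tangentially convex and Dini-pseudoconvex on $\mathbb R^n$, and either $f_i$ is convex or $0\notin\partial^Tf_i(\bar x)$;

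(ii) $\Omega$ is convex, each $g_t$ is tangentially convex at every point of $\Omega$, and either all $g_t$ are convex or $M(\bar x)=N(\Omega,\bar x)$.

Every problem with convex data satisfies (H). Under (H), the sets $X_i$ are closed and convex.

**Definition 3.4.** Let $X\ni\bar x$ be convex and let $N\subset N(X,\bar x)$ be a convex cone containing the origin. The pair $(X,N)$ is *sectionally closed*, or satisfies (SC), at $\bar x$ if
$$\operatorname{cl}(\pi N)\cap d^\perp\subset\pi N$$
for every convex set $S$ with $\bar x\in S\subset X$ and every $d\in T(S,\bar x)\setminus\{0\}$. Here $\pi$ is the orthogonal projection onto $L(S)$.

The constraints satisfy (SC) at $\bar x$ if $(\Omega,M(\bar x))$ does. The objective $f_i$ satisfies (SC) at $\bar x$ if $(X_i,\operatorname{cone}\partial^Tf_i(\bar x))$ does.

**Lemma 3.5.** *If finitely many pairs $(Y_k,N_k)$ satisfy (SC) at $\bar x$, then so does $(\bigcap_kY_k,\sum_kN_k)$.*

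*Proof.* Let $S\subset\bigcap_kY_k$, $d$ and $\pi$ be as in Definition 3.4. Choose $p\in S$ and $\varepsilon>0$ with $p+\varepsilon(\mathbb B\cap L(S))\subset S$. Every $c\in\pi N_k$ lies in $L(S)\cap N(S,\bar x)$, so
$$\varepsilon|c|\le\langle c,\bar x-p\rangle .$$
Suppose that $c_k^\nu\in\pi N_k$ and $\sum_kc_k^\nu\to c\in d^\perp$. Summing the inequality over $k$ shows that all the sequences $(c_k^\nu)_\nu$ are bounded. Hence $c=\sum_kc_k$ with $c_k\in\operatorname{cl}(\pi N_k)$. The numbers $\langle c_k,d\rangle$ are nonpositive and have sum zero, so they all vanish. By (SC), $c_k\in\pi N_k$ for each $k$. □

**Lemma 3.6.** *Suppose that (H) holds at $\bar x$. Let $J\subset I$ be such that every $f_j$, $j\in J$, is constant on $S=Q_J(\bar x)$, and let $x\in\operatorname{ri}S$. Then:*

(i) $K_J(x)\subset L(S)^\perp$;

(ii) *$M(x)\subset M(\bar x)$, and for $j\in J$ every element of $\partial^Tf_j(x)$ is a positive multiple of an element of $\partial^Tf_j(\bar x)$.*

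*Proof.* (i) Remark 2.2(i) gives $K_J(x)\subset N(S,x)=L(S)^\perp$.

(ii) By (i), all the vectors concerned are orthogonal to $\bar x-x$. Let $\phi$ be convex with $\phi(\bar x)\le\phi(x)$, and let $a\in\partial^T\phi(x)$ be orthogonal to $\bar x-x$. The subgradient inequality gives $\phi(\bar x)=\phi(x)$ and $a\in\partial^T\phi(\bar x)$. This settles the case of convex constraints and that of a convex $f_j$.

For the remaining cases, note that a normal at $x$ to a convex set containing $\bar x$ is also a normal at $\bar x$ if it is orthogonal to $\bar x-x$. Thus $M(x)\subset N(\Omega,\bar x)$, which settles the case $M(\bar x)=N(\Omega,\bar x)$.

Finally, suppose that $0\notin\partial^Tf_j(\bar x)$ and let $a\in\partial^Tf_j(x)$. Then $a\in N(X_j,\bar x)$. The set $\{e\mid f_j'(\bar x,e)<0\}$ is nonempty, dense in $\partial^Tf_j(\bar x)^-$ and contained in $T(X_j,\bar x)$. Therefore
$$a\in\operatorname{cl}\operatorname{cone}\partial^Tf_j(\bar x)=\operatorname{cone}\partial^Tf_j(\bar x),$$
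where the equality holds because the subdifferential is compact, convex and does not contain $0$. Also, $f_j$ takes a value below $f_j(\bar x)=f_j(x)$, so pseudoconvexity gives $a\ne0$. □

The next lemma turns (GARC) into Abadie's condition for $Q(\bar x)$.

**Lemma 3.7.** *Suppose that (H) holds at $\bar x$. Let $J\subsetneq I$ and $x\in Q(\bar x)$, and suppose that $x$ has a neighborhood $U$ with $Q_J(\bar x)\cap U\subset\bigcup_{i\notin J}X_i$. Then*
$$\bigcap_{i\notin J}T(Q^i(\bar x),x)\subset T(Q(\bar x),x).$$

*Proof.* Let $d$ belong to the left-hand side. For each $i\notin J$, convexity gives points $z_i(\tau)\in Q^i(\bar x)\subset Q_J(\bar x)$ with $z_i(\tau)=x+\tau d+o(\tau)$. For small $\tau>0$, the polytope $\Delta_\tau=\operatorname{co}\{z_i(\tau)\mid i\notin J\}$ lies in $Q_J(\bar x)\cap U$. It is therefore the union of the closed convex sets $\Delta_\tau\cap X_i$, $i\notin J$.

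The point $z_i(\tau)$ belongs to all these sets except possibly the $i$th. By Lemma 2.4 they have a common point $z(\tau)$; this is trivial if there is only one set. Then $z(\tau)\in Q(\bar x)$. Since $z(\tau)\in\Delta_\tau$, we also have $z(\tau)=x+\tau d+o(\tau)$. □

**Proposition 3.8.** *Let $\bar x$ be an efficient solution of (P). Suppose that (H) holds at $\bar x$, and that the constraints and each objective satisfy (SC) at $\bar x$. If (GGRC) holds at every feasible point of a neighborhood of $\bar x$, then the strong KKT condition holds at $\bar x$.*

*If the weak KKT condition holds at $\bar x$, it is enough to assume (GGRC) at the weakly efficient solutions in a neighborhood of $\bar x$.*

*Proof.* All the sets $Q^i(x)$ are convex, so (GGRC) is the same as (GARC). Let $U$ be an open ball about $\bar x$ in which it is assumed. Put
$$J=J(\bar x),\qquad S=Q_J(\bar x),\qquad V=L(S),$$
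and suppose, to the contrary, that $J\ne I$.

By Lemma 3.2, $\sum_{j\in J}\alpha_ja_j+b=0$ for some $\alpha_j>0$, $a_j\in\partial^Tf_j(\bar x)$ and $b\in M(\bar x)$. For $z\in S$, every term has a nonpositive inner product with $z-\bar x$, so all these products vanish. Hence $f_j'(\bar x,z-\bar x)\ge0$, and pseudoconvexity gives
$$f_j(z)=f_j(\bar x)\qquad\text{for all } z\in S,\ j\in J.\tag{3.2}$$
If $J\neq\emptyset$, then (3.2) shows that every point of $S$ is weakly efficient. We shall use (GARC) only at points of $S\cap U$, so the last assertion will follow too.

*Case 1: $S\cap U\subset\bigcup_{i\notin J}X_i$.* Choose $x\in U\cap\operatorname{ri}Q(\bar x)$. By efficiency, $f$ is constant on $Q(\bar x)$, so $Q^i(x)=Q^i(\bar x)$. Now (GARC) at $x$ and Lemma 3.7 give
$$C(x)\subset T(Q(\bar x),x)=L(Q(\bar x)).$$
Lemma 3.6(i), applied to the index set $I$, gives the reverse inclusion. By Lemma 3.2, the strong KKT condition holds at $x$. By Lemma 3.6(ii), it holds at $\bar x$, a contradiction.

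*Case 2: some $x\in S\cap U$ satisfies $f_i(x)>f_i(\bar x)$ for all $i\notin J$.* By continuity we may take $x\in\operatorname{ri}S$. We first prove that
$$V^\perp\subset K_J(\bar x).\tag{3.3}$$
Put $v=\bar x-x\in V$. Pseudoconvexity gives $f_i'(x,v)<0$ for all $i\notin J$, and Lemma 3.6(i) gives $K_J(x)\subset V^\perp$. Let $e\in K_J(x)^-$. Then $e+sv\in K_J(x)^-$ for all $s$, and for large $s$,
$$f_i'(x,e+sv)\le f_i'(x,e)+sf_i'(x,v)<0\qquad(i\notin J).$$
Thus $e+sv\in C(x)$. For $i\notin J$ we have $Q^i(x)\subset S\subset x+V$. So (GARC) at $x$ yields $e+sv\in V$, and hence $e\in V$.

It follows that $K_J(x)^-=V$. By Lemma 2.3(i), $K_J(x)=V^\perp$, and Lemma 3.6(ii) gives (3.3).

Next, (GARC) at $\bar x$ gives $C(\bar x)\subset T(S,\bar x)$. Let $A=\operatorname{co}\bigcup_{i\notin J}\partial^Tf_i(\bar x)$, which is compact. We claim that
$$-a\in\operatorname{cl}K_J(\bar x)\quad\text{for some }a\in A.\tag{3.4}$$
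Otherwise, strong separation provides $e\in K_J(\bar x)^-$ with $f_i'(\bar x,e)<0$ for all $i\notin J$. Then $e\in C(\bar x)\subset\operatorname{cl}\operatorname{cone}(S-\bar x)$. Since each $f_i'(\bar x,\cdot)$ is continuous, some $z\in S$ satisfies $f_i'(\bar x,z-\bar x)<0$ for all $i\notin J$. For small $\tau>0$, the point $\bar x+\tau(z-\bar x)\in S$ contradicts the efficiency of $\bar x$. This proves (3.4).

Since $J\ne I$, Lemma 3.2 shows that there is $d\in C(\bar x)\setminus\{0\}$, and $d\in T(S,\bar x)\subset V$. We have $\langle a,d\rangle\le0$ because $a\in A$, and $\langle -a,d\rangle\le0$ by (3.4). So $a\in d^\perp$.

Let $\pi$ be the orthogonal projection onto $V$. By Lemma 3.5, the pair $(S,K_J(\bar x))$ satisfies (SC), whence $-\pi a\in\pi K_J(\bar x)$. Together with (3.3), this gives $-a\in K_J(\bar x)$. But $a$ is a convex combination of subgradients of the $f_i$, $i\notin J$. Hence (3.1) holds at $\bar x$ with $\alpha_i>0$ for some $i\notin J$, contradicting the definition of $J$. □

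The next example shows that pseudoconvexity cannot be omitted, even for quadratic objectives.

**Example 3.9.** Let $n=3$, let $T$ be the unit circle in $\mathbb R^2$, and put
$$g_t(x)=-(x_1t_1^2+2x_2t_1t_2+x_3t_2^2).\tag{3.5}$$
Then $\Omega=\{x\mid x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\}$. Take
$$f_1=x_1,\quad f_2=x_1x_2,\quad f_3=x_1x_3,\quad f_4=x_2x_3,\quad f_5=-(f_1+\dots+f_4),\quad f_6=x_2.$$
Every $d\in C(x)$ is orthogonal to $\nabla f_1(x),\dots,\nabla f_4(x)$. If $x_1>0$, this gives $C(x)=\{0\}$.

The other feasible points are $x=se_3$, $s\ge0$. There $Q(x)=\mathbb R_+e_3$ and $f=0$ on $Q(x)$, so these points are efficient. Moreover, $C(se_3)=\mathbb Re_3$ for $s>0$, and $C(0)=\mathbb R_+e_3$. Hence (GARC) and (GRC) hold at every feasible point.

At the origin, (3.1) reads
$$(\alpha_1-\alpha_5,\alpha_6,0)=\sum_t\lambda_t(t_1^2,2t_1t_2,t_2^2),\qquad\lambda_t\ge0.$$
The last coordinate forces $\alpha_6=0$. So the strong KKT condition fails at the origin. By Lemma 3.2, it holds at every other feasible point.

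### 3.2. Strong KKT optimality conditions without convexity

We now show that under (GRC) the points of failure are always exceptional, as in Example 3.9. For $A\subset Z\subset\mathbb R^n$, put
$$A^*=\{x\in A\mid T(A,x)\ne T(Z,x)\}.$$
The category version of part (ii) below follows from Choquet's theorem on contingents and paratingents [3]. For related porosity results on Gâteaux derivatives, see [21].

**Lemma 3.10.** (i) *The set $A^*$ is porous in $Z$.*

(ii) *$T(Z,x)=-T(Z,x)$ for all $x\in Z$ outside a set that is σ-porous in $Z$.*

*Proof.* (i) Let $x\in A^*$ and take a unit vector $v\in T(Z,x)\setminus T(A,x)$. Choose $z_k\in Z\setminus\{x\}$ with $z_k\to x$ and $(z_k-x)/|z_k-x|\to v$. Since $v\notin T(A,x)$, we have $\liminf_k\operatorname{dist}(z_k,A)/|z_k-x|>0$. The same then holds with $A^*$ in place of $A$.

(ii) For $O$ in a countable base of open subsets of $\mathbb R^n$ and $k\in\mathbb N$, let
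$$A_{O,k}=\{x\in Z\mid x+\tau w\notin Z\text{ for all }w\in O,\ 0<\tau<1/k\}.$$
Suppose that $v\in T(Z,x)$ and $-v\notin T(Z,x)$. Then $x\in A_{O,k}$ for some $O\ni-v$ and some $k$. If $v\in T(A_{O,k},x)$, there is a point $x'=x+\tau v'\in A_{O,k}$ with $-v'\in O$ and $0<\tau<1/k$. This is impossible, since $x'+\tau(-v')=x\in Z$. Hence $x\in A_{O,k}^*$, and (i) applies. □

**Lemma 3.11.** *Let $\phi:\mathbb R^n\to\mathbb R$ be Lebesgue measurable and let $Y\subset Z$. Suppose that $\phi$ vanishes on $Y$ and is tangentially convex at each point of $Y$. Then $\partial^T\phi(x)\subset T(Z,x)^\perp$ for all $x\in Y$ outside a set that is σ-porous in $Z$.*

*Proof.* For measurable functions $\psi,\chi$, put $\delta(\psi,\chi)=\int_{2\mathbb B}\min\{1,|\psi-\chi|\}$. This is a pseudometric. For $x\in Y$, put $\phi_{x,\tau}(d)=\phi(x+\tau d)/\tau$. By dominated convergence, $\delta(\phi_{x,\tau},\phi'(x,\cdot))\to0$ as $\tau\downarrow0$.

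Let $(q_l)$ be uniformly dense in the continuous functions on $2\mathbb B$, and define
$$A_{r,l,k}=\{x\in Y\mid\delta(\phi_{x,\tau},q_l)\le1/r\text{ for }0<\tau<1/k\}.$$
For each $r\in\mathbb N$, these sets cover $Y$. By Lemma 3.10(i), it suffices to consider a point $x\in Y$ lying in none of the sets $A_{r,l,k}^*$.

Put $p=\phi'(x,\cdot)$ and let $v\in T(Z,x)$ with $|v|<1$. Given $r$, choose $A=A_{r,l,k}$ containing $x$. Then $\delta(p,q_l)\le1/r$ and $v\in T(A,x)$. So there are $\tau_\nu\downarrow0$ and $v_\nu\to v$ with $x_\nu=x+\tau_\nu v_\nu\in A$. Since $\phi_{x_\nu,\tau_\nu}(d)=\phi_{x,\tau_\nu}(d+v_\nu)$, for large $\nu$ we have
$$\int_{\mathbb B}\min\{1,|p(d+v_\nu)-p(d)|\}\,\mathrm dd\le\delta(p,\phi_{x,\tau_\nu})+\delta(\phi_{x_\nu,\tau_\nu},p)\le o(1)+\frac2r.$$
Let $\nu\to\infty$ and then $r\to\infty$. As $p$ is continuous, $p(d+v)=p(d)$ for all $d\in\mathbb B$. Taking $d=0$ and $d=-v$ gives $p(v)=p(-v)=0$. Thus $v$ is orthogonal to $\partial^T\phi(x)$. □

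**Proposition 3.12.** *Let $U$ be open, let $\bar x\in\Omega\cap U$ be efficient for $f$ on $\Omega\cap U$, and put $Z=Q(\bar x)\cap U$. Assume that:*

(i) *all $f_i$ and $g_t$ are tangentially convex at every point of $Z$;*

(ii) *apart from countably many Lebesgue measurable functions, they are Hadamard directionally differentiable at every point of $Z$.*

*Then the set of points of $Z$ at which (GRC) holds and the strong KKT condition fails is σ-porous in $Z$.*

*In particular, if $Z$ is closed in $U$ and (GRC) holds on $Z$, then $\bar x$ is a limit of strong KKT points with objective value $f(\bar x)$.*

*Proof.* By efficiency, $f=f(\bar x)$ on $Z$. Hence $T(Q(x),x)=T(Z,x)$ for $x\in Z$.

Remove from $Z$ the exceptional set of Lemma 3.10(ii). For each of the countably many measurable functions in (ii), also remove the exceptional set of Lemma 3.11. For an objective we take $\phi=f_i-f_i(\bar x)$ and $Y=Z$. For a constraint we take $\phi=g_t$ and $Y=\{x\in Z\mid g_t(x)=0\}$. The total set removed is σ-porous in $Z$.

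Let $x$ be a remaining point and put $V=\operatorname{span}T(Z,x)$. Let $\phi$ be an objective or an active constraint that is Hadamard directionally differentiable at $x$. Since $\phi\le\phi(x)$ on $Z$, we have $\phi'(x,\cdot)\le0$ on $T(Z,x)$. This cone is symmetric, so $\partial^T\phi(x)\subset V^\perp$. For the other objectives and active constraints, Lemma 3.11 gives the same inclusion.

Thus $K_I(x)\subset V^\perp$, that is, $V\subset C(x)$. If (GRC) holds at $x$, then $C(x)=V$ and Lemma 3.2 applies. The last assertion follows from Baire's theorem. □

The countability in (ii) cannot be dropped, even for continuous data.

**Example 3.13.** Let $n=2$, $m=1$, $f=x_2-x_1^2$ and $g_0=f^2$. For $s,c\in\mathbb R$, put $u=x_1-s$ and $w=x_2-2sx_1+s^2$, so that $f=w-u^2$. Add the constraints $g_{s,c}\le0$, where
$$g_{s,c}=(u+cw)\frac{(w-u^2)^2}{w^2+u^4},\qquad g_{s,c}(s,s^2)=0.$$
These functions are continuous and vanish on the parabola $\Omega=\{f=0\}$. The Gâteaux derivative of $g_{s,c}$ is $\nabla u+c\nabla w$ at $(s,s^2)$, and it is zero at the other points of $\Omega$.

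Every feasible point is efficient, with $Q(x)=\Omega$. At $x=(s,s^2)$ we have $\nabla f(x)=\nabla w$ and
$$M(x)=\{0\}\cup\{\lambda\nabla u+\mu\nabla w\mid\lambda>0,\ \mu\in\mathbb R\}.$$
So $C(x)$ is a half-line tangent to $\Omega$, and (GRC) holds. However, $-\nabla f(x)\notin M(x)$. The strong KKT condition therefore fails at every feasible point.

## 4. Sectional closedness

We first give sufficient conditions for (SC). The description of sections used in (iii) goes back to [16].

**Proposition 4.1.** *A pair $(X,N)$ as in Definition 3.4 satisfies (SC) at $\bar x$ in each of the following cases.*

(i) *$N$ is finitely generated.*

(ii) *$N(F,\bar x)=N+L(F)^\perp$ for every face $F$ of $X$ containing $\bar x$.*

(iii) *$X=\{x\mid A(x)\preceq0\}$, where $A$ is an affine map into the symmetric matrices. The cone $N$ is generated by the gradients of those constraints $g_t(x)=\langle A(x)t,t\rangle$, $|t|=1$, that are active at $\bar x$.*

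*Proof.* Let $S$ be convex with $\bar x\in S\subset X$. Put $V=L(S)$ and choose $p\in\operatorname{ri}S$. In each case we show that $N+V^\perp$ is closed. Then $\pi N=(N+V^\perp)\cap V$ is closed as well.

(i) The cone $N+V^\perp$ is finitely generated.

(ii) Let $F$ be the face of $X$ with $p\in\operatorname{ri}F$. Then $S\subset F$, so $L(F)^\perp\subset V^\perp$. By Lemma 2.3(ii),
$$N+V^\perp=N(F,\bar x)+V^\perp=N(F\cap\operatorname{aff}S,\bar x).$$

(iii) Let $E=\ker A(p)$. For $t\in E$, the affine function $\langle A(\cdot)t,t\rangle$ is nonpositive on $S$ and vanishes at $p$. Hence it vanishes on $S$. Since $A(x)\preceq0$ on $S$, we obtain $A(x)t=0$ on $S$, and therefore on $\operatorname{aff}S$. Thus
$$X\cap\operatorname{aff}S=\{x\in\operatorname{aff}S\mid g_t(x)\le0\text{ for all }t\in E^\perp,\ |t|=1\}.$$
All these inequalities are strict at $p$. Lemma 2.3(ii) and (iii) give $N(X\cap\operatorname{aff}S,\bar x)\subset N+V^\perp$. The reverse inclusion is clear. □

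Case (ii) includes nice cones $X$ with $N=N(X,\bar x)$. These are the closed convex cones for which $X^-+F^\perp=F^-$ for every face $F$; see [14, 18].

**Corollary 4.2.** *Let the constraints of (P) consist of finitely many differentiable convex inequalities and finitely many linear matrix inequalities, written as in Proposition 4.1(iii). Suppose that each objective is differentiable and convex, or strictly convex, or of the form $\lambda_{\max}(A(x))$ with $A$ affine. If (GGRC) holds at all feasible points near an efficient solution $\bar x$, then the strong KKT condition holds at $\bar x$.*

*Proof.* The constraints satisfy (SC) by Proposition 4.1 and Lemma 3.5. Differentiable objectives fall under Proposition 4.1(i). Maximum eigenvalue objectives fall under Proposition 4.1(iii), by Lemma 2.3(iii).

Let $f_i$ be strictly convex. If $0\in\partial^Tf_i(\bar x)$, then $X_i=\{\bar x\}$ and (SC) is vacuous. Otherwise $\operatorname{cone}\partial^Tf_i(\bar x)=N(X_i,\bar x)$, and all proper faces of $X_i$ are points, so Proposition 4.1(ii) applies. Now use Proposition 3.8. □

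No Slater point is required in this corollary. To verify (GARC) in examples, we use the following elementary fact.

**Lemma 4.3.** *Let $\Omega$ and $\phi:\mathbb R^n\to\mathbb R$ be convex, and let $x,z\in\Omega$ satisfy $\phi(z)<\phi(x)$. Then every $e\in T(\Omega,x)$ with $\phi'(x,e)\le0$ is tangent at $x$ to $\{y\in\Omega\mid\phi(y)\le\phi(x)\}$.*

*Proof.* For $\varepsilon>0$, the vector $e+\varepsilon(z-x)$ lies in $T(\Omega,x)$, and $\phi'(x,\cdot)$ is negative at it. It is thus a limit of feasible descent directions. Let $\varepsilon\downarrow0$. □

The following problem satisfies the hypotheses of Corollary 4.2, but neither (C1) nor (C2) of [20].

**Example 4.4.** In $\mathbb R^4$, take the constraints (3.5) and $-x_4\le0$, with $f_1=x_1+x_3$ and $f_2=x_1+x_3^2$. There is a Slater point, so $M(x)=N(\Omega,x)$ on $\Omega$. Each objective is nonnegative on $\Omega$ and vanishes there exactly on $\mathbb R_+e_4$.

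Off this half-line, (GARC) follows from Lemma 4.3. On it, $C(x)=T(\mathbb R_+e_4,x)$, so (GARC) holds again. Hence Corollary 4.2 applies at $\bar x=0$.

The two gradients do not span $\mathbb R^4$, so (C1) fails. Condition (C2) requires $\nabla f_1(0)+\mathbb R_+\nabla f_2(0)+M(0)$ to be closed. But $\mathbb R_+e_1+M(0)$ contains $(0,-2,-s,0)$ for every $s>0$ and does not contain $(0,-2,0,0)$.

We now show that (SC) is exactly what the constraints must satisfy.

**Proposition 4.5.** *Let all $g_t$ be convex and let $\bar x\in\Omega$. Suppose that Abadie's qualification $M(x)^-=T(\Omega,x)$ holds at all feasible points near $\bar x$. The following statements are equivalent.*

(i) *The constraints satisfy (SC) at $\bar x$.*

(ii) *For every $m$ and all convex objectives $f_1,\dots,f_m$ satisfying (SC) at $\bar x$, the strong KKT condition holds at $\bar x$ whenever $\bar x$ is efficient and (GARC) holds at all feasible points near $\bar x$.*

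(iii) *Statement (ii) holds for $m\le2$.*

*Proof.* Proposition 3.8 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is trivial. Assume (iii), and let $\bar x=0$.

For $a\in N(\Omega,0)$, take the single objective $-\langle a,\cdot\rangle$. Here $Q^1(x)=\Omega$, so (GARC) holds near $0$, and (iii) gives $a\in M(0)$. Thus $M:=M(0)=N(\Omega,0)$.

Suppose that (SC) fails. Then there are a convex set $S$ with $0\in S\subset\Omega$, a unit vector $d\in T(S,0)$ and a vector
$$a\in\operatorname{cl}(\pi M)\setminus\pi M,\qquad\langle a,d\rangle=0,$$
where $\pi$ is the orthogonal projection onto $V=L(S)$. Since $\Omega$ is closed, we may take $S$ closed. The vector $a$ is nonzero and belongs to $V\cap N(S,0)$. Hence $0\notin\operatorname{ri}S$ and $\dim V\ge2$. We construct two objectives that violate (iii).

*Step 1: a strictly convex subset of $S$.* The function $\rho(x)=\operatorname{dist}(x,V\setminus S)$ is concave on $S$. It is positive exactly on $\operatorname{ri}S$, and $\rho(x)\le|x|$. So
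$$W=\{x\in S\mid|x|^2\le\rho(x)\}$$
is compact and convex, and it contains $0$. For $p\in\operatorname{ri}S$, we have $\rho(\tau p)\ge\tau\rho(p)>\tau^2|p|^2$ for small $\tau>0$. Hence $T(W,0)=T(S,0)$.

Since $\rho-|\cdot|^2$ is strictly concave, the midpoint of two distinct points of $W$ is interior to $W$ relative to $V$. Consequently,
$$\text{for each }u\in V\setminus\{0\},\ \langle u,\cdot\rangle\text{ has exactly one maximizer on }W.\tag{4.1}$$

*Step 2: the objectives.* Let $\sigma\ge0$ be the support function of $W$, and define
$$h(x)=\sup_{u\in V,\ |u|=1}\sigma(u)\max\{0,\langle u,x\rangle-\sigma(u)\}.$$
This function is convex, vanishes on $W$ and satisfies $0\le h(x)\le|x|^2/4$. Let $x\in W\setminus\{0\}$ and let $u\in V\cap N(W,x)$ be a unit vector. By (4.1), $\sigma(u)=\langle u,x\rangle>0$, and the definition of $h$ gives
$$\sigma(u)u\in\partial^Th(x).\tag{4.2}$$

Also, $h(z)>0$ for $z\in V\setminus W$. To see this, choose $p\in\operatorname{ri}W$ off the line $\mathbb Rz$. The segment $[p,z]$ meets the relative boundary of $W$ at a point $x\ne0$. A unit normal $u\in V$ at $x$ then satisfies $\langle u,z\rangle>\sigma(u)>0$.

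Now put
$$f_1(x)=|x|-\langle a+d,x\rangle,\qquad f_2(x)=|x-\pi x|+h(x).$$
The function $f_2$ is nonnegative with zero set $W$. Moreover, $\operatorname{cone}\partial^Tf_2(0)=V^\perp$, so $f_2$ satisfies (SC) at $0$. So does $f_1$, because
$$f_1(x)=\lambda_{\max}\left(\begin{pmatrix}0&x^\top\\x&0\end{pmatrix}-\langle a+d,x\rangle\,\mathrm{Id}\right).$$
If $x\in W$ and $f_1(x)\le0$, then $\langle a,x\rangle\ge0$, and (4.1) forces $x=0$. Hence $Q(0)=\{0\}$, and $0$ is efficient.

*Step 3: the strong KKT condition fails.* We have $\partial^Tf_1(0)=\mathbb B-a-d$. We claim that
$$0\notin\partial^Tf_1(0)+V^\perp+M.\tag{4.3}$$
Otherwise $a+d-w=v+b$ with $w\in\mathbb B$, $v\in V^\perp$ and $b\in M$. Taking inner products with $d$ gives $1-\langle w,d\rangle=\langle b,d\rangle\le0$, so $w=d$. Then $a=\pi b\in\pi M$, which is false. Thus (4.3) holds, and it excludes the strong KKT condition at $0$.

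*Step 4: (GARC) holds near $0$.* By (4.3) and $M=N(\Omega,0)$, the origin does not minimize $f_1$ on $\Omega$. By continuity, no feasible point $x$ near $0$ does either. Abadie's qualification and Lemma 4.3 therefore give $C(x)\subset T(Q^2(x),x)$ for such $x$.

It remains to show that $C(x)\subset T(Q^1(x),x)$. If $x\notin W$, this follows in the same way from $f_2(0)<f_2(x)$. If $x\in W$, then $Q^1(x)=W$, and there are two cases.

- Let $x\neq0$. By (4.2) and $0\in\partial^Th(x)$, the cone generated by $\partial^Tf_2(x)$ contains $V^\perp+(V\cap N(W,x))=N(W,x)$. So $C(x)\subset T(W,x)$.
- Let $x=0$ and $e\in C(0)$. Then $e\in V\cap M^-$, whence $\langle a,e\rangle\le0$. The inequality $f_1'(0,e)\le0$ now gives $|e|\le\langle d,e\rangle$. So $e\in\mathbb R_+d\subset T(W,0)$.

The objectives $f_1,f_2$ therefore contradict (iii). □

Sectional closedness can fail for a very simple linear semi-infinite system.

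**Example 4.6.** Let $T=[0,1]$ and $g_t(x)=-(x_1+x_2t+x_3t^2)$. This system has a Slater point, so $M(x)=N(\Omega,x)$ at all feasible points. Take
$$S=\{x\in\Omega\mid x_1=0\}=\{(0,x_2,x_3)\mid x_2\ge0,\ x_2+x_3\ge0\},\qquad d=e_3.$$
Then $\pi M(0)=\operatorname{cone}\{(0,-t,-t^2)\mid t\in[0,1]\}$. The vector $-e_2$ is orthogonal to $d$ and belongs to the closure of this cone, but not to the cone itself. Hence (SC) fails at $0$.

The proof of Proposition 4.5 gives two convex objectives for which $Q(0)=\{0\}$ and (GARC) holds at all feasible points near $0$, while the strong KKT condition fails at $0$. A singleton is not σ-porous in itself. So this example also shows that (GRC) cannot be replaced by (GARC) or (GGRC) in Proposition 3.12.

**Remark 4.7.** Proposition 4.5 establishes the necessity of (SC) for the constraints. We do not claim that it is necessary for each individual objective. The proof of Proposition 3.8 uses it only for the objectives with index in $J(\bar x)$, and it uses the regularity condition only at $\bar x$ and at one further point.
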